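\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Hardness of falsifying dissipativity from noisy data\\ and of finding the nearest stable or passive system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data can settle a question about dissipativity in two ways: either all systems that explain the data are dissipative, or none is. For exact and sufficiently rich input-state data, one linear matrix inequality (LMI) gives both answers, and the first has been extended to noisy data. We show that the second has no tractable extension unless $\mathrm{P}=\mathrm{NP}$. Given one trajectory of a multivariable linear system and a norm bound on the process noise, it is NP-hard to decide whether some consistent system is passive, or has gain at most one. This holds even if all consistent systems are stable and the noise level may be misjudged by a factor exponential in the system order. The same construction shows that the distance of a matrix to the stable matrices, and of a stable single-input single-output system to the passive systems, is NP-hard to approximate within such a factor. Here the perturbations are unstructured and measured in the spectral or Frobenius norm. If the eigenvalues of the storage matrix are confined to a known positive interval with endpoint ratio $\kappa$, we give an LMI test that loses at most the factor $(\kappa+1)/(2\sqrt{\kappa})$ in the noise level. Achieving $\kappa^{\vartheta}$ for any fixed $\vartheta<1/2$ is NP-hard.
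\end{abstract}

\section{Introduction}
Dissipativity \cite{Willems72} allows one to guarantee closed-loop stability with little knowledge of the plant, which makes it a natural property to infer from measurements. Building on \cite{Willems05}, the tests in \cite{Maupong17,Romer19} establish it over a finite horizon from a single trajectory. Koch, Berberich and Allg\"ower \cite{Koch20} reached the infinite horizon by using input-state data. Their result for exact data has two halves. If a certain LMI is feasible and the data have full rank, the plant is dissipative. If the LMI is infeasible, it is not. For noisy data, they extended the first half. That half has since become necessary and sufficient for a common quadratic storage function under an inertia assumption on the supply rate \cite{Waarde22}, see also \cite{Koch22}, and has been carried over to other noise models \cite{Huang26}.

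To our knowledge, the second half has remained open. It matters whenever a robust test fails. If some system that explains the data is dissipative, a better experiment may still succeed. If none is, the plant or the specification has to be changed. Similarly, an upper bound on the gain can only be judged against a lower bound. Related questions arise in model validation, which is convex for unstructured dynamic uncertainty \cite{Poolla94} and NP-hard when the number of uncertainty blocks grows \cite{Toker98}. In our setting the uncertainty is a single, constant, full block.

Since the systems consistent with rich data form a matrix ball, falsification is closely tied to two classical nearness problems: finding the nearest stable matrix \cite{Orban13,Gillis17,Noferini21} and finding the nearest passive system \cite{Grivet04,Gillis18}. Both are nonconvex and are treated by local methods, whereas the complex distance to \emph{in}stability can be computed efficiently \cite{Byers88}. The closest hardness results known to us rely on additional structure, namely entrywise intervals \cite{Blondel97}, an affine perturbation pattern \cite{Zhang22}, or prescribed poles under static output feedback \cite{Fu04}. We are not aware of a hardness proof for either unstructured problem.

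This paper proves that falsification and both nearness problems are NP-hard, even up to exponential factors (Theorems~\ref{thm:main} and~\ref{thm:near}). The result on falsification holds for one trajectory of minimal length from a stable system with as many inputs as states. Minimal length is the case in which \cite{Koch20} characterizes verification with a common quadratic storage function exactly. We also give an LMI that falsifies dissipativity when bounds on the storage matrix are prescribed (Theorem~\ref{thm:lmi}). Its conservatism is at most the square root of the ratio of these bounds, and no polynomial-time test achieves a smaller exponent unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:tight}).

\section{Problem setup}
The plant is
\begin{align*}
x_{k+1}=A_\star x_k+B_\star u_k+w_k,\qquad y_k=Cx_k+Du_k,
\end{align*}
with $n$ states, $m$ inputs and $p$ outputs. The real matrices $C,D$ are given, while $A_\star,B_\star$ and the noise $w_k$ are not. One experiment provides
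\begin{align*}
X=\begin{pmatrix}x_0&\cdots&x_{N-1}\end{pmatrix},\quad
X_+=\begin{pmatrix}x_1&\cdots&x_N\end{pmatrix},\quad
U=\begin{pmatrix}u_0&\cdots&u_{N-1}\end{pmatrix},\quad
Z=\begin{pmatrix}X\\U\end{pmatrix}.
\end{align*}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_k$ for the unit vectors. The noise matrix $W=\begin{pmatrix}w_0&\cdots&w_{N-1}\end{pmatrix}$ satisfies $\|W\|\le\bar w$. The real systems consistent with the data therefore form the set
\begin{align*}
\Sigma(\bar w)=\{(A,B)\mid \|X_+-AX-BU\|\le\bar w\}.
\end{align*}
This is the simplest case of the quadratic noise descriptions in \cite{Koch20,Koch22}, so our hardness results apply to those as well.

\begin{definition}\label{def:diss}
A system $(A,B,C,D)$ is dissipative for the supply rate $s(u,y)=\binom{u}{y}^{\!\top}\Pi\binom{u}{y}$ if there is a storage matrix $P\succeq0$ with
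\begin{align}\label{eq:diss}
\begin{pmatrix}A&B\end{pmatrix}^\top P\begin{pmatrix}A&B\end{pmatrix}\preceq\diag(P,0)+\hat\Pi,
\qquad
\hat\Pi=\begin{pmatrix}0&I\\C&D\end{pmatrix}^{\!\top}\Pi\begin{pmatrix}0&I\\C&D\end{pmatrix}.
\end{align}
It has gain at most $\gamma$ if this holds for $s=\gamma^2\|u\|^2-\|y\|^2$, and it is passive if this holds for $s=2u^\top y$.
\end{definition}

Every element of $\Sigma(\bar w)$ could be the plant. Hence dissipativity can be ruled out precisely in the following situation.

\begin{definition}
The data falsify dissipativity at noise level $\bar w$ if no system in $\Sigma(\bar w)$ is dissipative.
\end{definition}

We need three standard facts.

\begin{lemma}\label{lem:std}
\begin{itemize}
\item[a)] If $A$ is Schur stable and $\|C(I-zA)^{-1}B\|<1$ for all $|z|=1$, then $(A,B,C,0)$ has gain at most one.
\item[b)] If $m=p$ and $(A,B,C,0)$ has gain at most one, then $(A,B,C,I)$ is passive with the same storage matrix.
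\item[c)] If $(A,B,C,0)$ has gain at most $\gamma$, then $\|CA^kB\|\le\gamma$ for all $k\ge0$. If $(A,B,C,\delta I)$ is passive, then $\|CA^kB\|\le2\delta$ for all $k\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part a) follows from the bounded real lemma \cite{Gahinet94}, and b) from $2u^\top(Cx+u)\ge\|u\|^2-\|Cx\|^2$. For c), the supply accumulated from $x_0=0$ is nonnegative. For the gain, apply an input that is nonzero only at time $0$. For passivity, apply unit vectors $u_0,u_{k+1}$ and zero otherwise, which gives $2\delta+u_{k+1}^\top CA^kBu_0\ge0$.
\end{proof}

In statements on complexity, the input consists of rational numbers in binary, and the dimensions are not fixed. We say that it is NP-hard to distinguish two cases if a polynomial-time map sends the yes-instances of an NP-complete problem to the first case and its no-instances to the second. We reduce from positive one-in-three satisfiability \cite{Schaefer78}, \cite[LO4]{Garey79}. An \emph{instance} is a family of three-element subsets of $\{2,\dots,\ell\}$, $\ell\ge4$, called clauses. It is \emph{satisfiable} if there are $t_2,\dots,t_\ell\in\{0,1\}$ that sum to one over every clause.

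We begin with what can be achieved by convex optimization.

\section{Falsification with bounds on the storage matrix}
Suppose that we ask for a storage matrix with
\begin{align}\label{eq:box}
\mu_1I\preceq P\preceq\mu_2I
\end{align}
for given $0<\mu_1\le\mu_2$, and let $\kappa=\mu_2/\mu_1$. The following test applies to every quadratic supply rate and needs no rank condition.

\begin{theorem}\label{thm:lmi}
Consider the problem of finding $P=P^\top$ and $Y\in\mathbb{R}^{n\times(n+m)}$ that satisfy \eqref{eq:box} and
\begin{align}\label{eq:lmi}
\begin{pmatrix}\diag(P,0)+\hat\Pi&Y^\top\\Y&P\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\bar w^2\big((\mu_1+\mu_2)P-\mu_1\mu_2I\big)&PX_+-YZ\\(PX_+-YZ)^\top&I\end{pmatrix}\succeq0.
\end{align}
\begin{enumerate}
\item If the problem is infeasible, then no system in $\Sigma(\bar w)$ has a storage matrix satisfying \eqref{eq:box}.
\item If $(P,Y)$ is a solution, then $\begin{pmatrix}A&B\end{pmatrix}=P^{-1}Y$ is dissipative with storage matrix $P$ and belongs to $\Sigma\big(\frac{\kappa+1}{2\sqrt\kappa}\,\bar w\big)$.
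\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ satisfy \eqref{eq:box}, and put $Y=P\begin{pmatrix}A&B\end{pmatrix}$ and $W=X_+-AX-BU$. By Schur complements, the first inequality in \eqref{eq:lmi} is equivalent to \eqref{eq:diss}, and the second to
\begin{align*}
WW^\top\preceq\bar w^2\big((\mu_1+\mu_2)P^{-1}-\mu_1\mu_2P^{-2}\big).
\end{align*}
For $\mu\in[\mu_1,\mu_2]$ we have
\begin{align*}
1\le\frac{\mu_1+\mu_2}{\mu}-\frac{\mu_1\mu_2}{\mu^2}\le\frac{(\mu_1+\mu_2)^2}{4\mu_1\mu_2}=\frac{(\kappa+1)^2}{4\kappa}.
\end{align*}
Apply this to the eigenvalues of $P$. The lower bound shows that any system in $\Sigma(\bar w)$ with such a storage matrix yields a solution, which is the first claim. The upper bound gives the second.
\end{proof}

\begin{remark}
Multiplying the unknown system by $P$ is familiar from identification with guaranteed stability \cite{Lacy03}, and the scalar estimate is the one behind the Kantorovich inequality. The resulting test is exact for $\kappa=1$ and loses less than $7\%$ of the noise level for $\kappa=2$.
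\end{remark}

The next section shows that the dependence on $\kappa$ cannot be removed.

\section{Hardness of falsification from one noisy trajectory}
We encode an instance in a system made of three delay lines. The noise will be able to alter essentially two rows of the system matrix. The impulse response then contains the product of two polynomials whose coefficients are chosen by the noise. It can be small only if a rank-one matrix lies close to a prescribed affine space.

Let $\mathcal L$ be the affine space of all $\Xi\in\mathbb C^{\ell\times\ell}$ with
\begin{align*}
\Xi_{11}=1,\qquad \Xi_{i1}=\Xi_{1i}=\Xi_{ii}\ \ (i\ge2),\qquad \sum_{i\in I}\Xi_{ii}=1\ \text{ for every clause } I.
\end{align*}
It contains the matrix $\Xi^0$ with $\Xi^0_{11}=1$ and all other entries $1/3$. Let $\mathcal L_0$ be the space of real matrices in $\mathcal L-\Xi^0$. For $1\le i,j\le\ell$, set
\begin{align*}
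\alpha_i=4i,\qquad\beta_j=4\ell(\ell+j-1),\qquad d=8\ell^2+1,\qquad n=3d.
\end{align*}
The sums $\alpha_i+\beta_j$ are pairwise distinct multiples of four in $(4\ell^2,8\ell^2]$. Define $v(\Xi)=\sum_{i,j}\Xi_{ij}e_{\alpha_i+\beta_j}\in\mathbb C^n$.

The delay lines are given by $J\in\mathbb R^{n\times n}$, where $Je_k=0$ for $k\in\{d,2d,3d\}$ and $Je_k=e_{k+1}$ otherwise. Thus $\|J\|=1$ and $J^d=0$. For $0<\sigma\le1$, let
\begin{align*}
A_0=J-\sigma^2e_{2d+1}v(\Xi^0)^\top,\qquad F_0=A_0+e_1e_n^\top.
\end{align*}
Let $H$ and $V$ be the orthogonal projectors onto
\begin{align*}
\spn\{e_{d+1},e_{2d+1}\}\qquad\text{and}\qquad \spn\{e_{\alpha_i},e_{d+\beta_j}\mid 1\le i,j\le\ell\}+v(\mathcal L_0),
\end{align*}
respectively. They are rational and computable in polynomial time. Moreover, $HV=VH=0$, and both annihilate $e_1$ and $e_n$. Finally, let $\mathcal K=\{H\Delta V\mid\Delta\in\mathbb C^{n\times n}\}$.

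\begin{lemma}\label{lem:code}
\begin{itemize}
\item[a)] If the instance is satisfiable, there is a real $K\in\mathcal K$ with $\|K\|_F\le2\ell\sigma$ such that $e_n^\top(A_0+K)^ke_1=0$ for all $k\ge0$ and $F_0+K$ is nilpotent.
\item[b)] If it is unsatisfiable, then for all $K_0,K_1\in\mathcal K$ there is an odd $k$ with $d<k<2d$ and
\[
|e_n^\top(A_0+K_0+K_1A_0)^{k-1}e_1|>\sigma^2/20.
\]
\item[c)] For $K\in\mathcal K$ and $F=F_0+K$, we have $\tr F=\tr F^2=0$, and $\tr F^k=k\,e_n^\top(A_0+K)^{k-1}e_1$ for all odd $k<2d$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A=A_0+K_0+K_1A_0$. Since $Ve_{2d+1}=0$, we have $K_1A_0=K_1J$, which is $K_1$ with every nonzero entry moved one column to the left. Hence
\begin{align*}
A=J+e_{d+1}\begin{pmatrix}\varphi_1&\psi_1&0\end{pmatrix}+e_{2d+1}\begin{pmatrix}\varphi_2&\psi_2&0\end{pmatrix}
\end{align*}
with row vectors of length $d$. We identify such a vector with the polynomial whose coefficient of $z^k$ is its $k$th entry. By construction:
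\begin{itemize}
\item The terms $A_0$ and $K_0$ contribute only the exponents $\alpha_i$ and $\alpha_i+\beta_j$ to $\varphi_1,\varphi_2$, and only the exponents $\beta_j$ to $\psi_1,\psi_2$.
\item The term $K_1A_0$ contributes only these exponents lowered by one.
\item For some $\Xi\in\mathcal L$, the coefficient of $z^{\alpha_i+\beta_j}$ in $\varphi_2$ is $-\sigma^2\Xi_{ij}$ for all $i,j$.
\end{itemize}
The power series solution of $x=z(Ax+e_1)$ has the entries $z^k$, $z^kq_1$ and $z^kq_2$ in positions $k$, $d+k$ and $2d+k$, for $1\le k\le d$. Here $q_1=\varphi_1+\psi_1q_1$ and $q_2=\varphi_2+\psi_2q_1$. Therefore
\begin{align}\label{eq:G}
G(z):=\sum_{k\ge1}e_n^\top A^{k-1}e_1\,z^k=z^d\Big(\varphi_2+\frac{\psi_2\varphi_1}{1-\psi_1}\Big).
\end{align}
As $A$ is block triangular, $\det(I-zA)=1-\psi_1$, and thus
\begin{align}\label{eq:det}
\det\big(I-z(A+e_1e_n^\top)\big)=(1-\psi_1)(1-G).
\end{align}

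a) Extend a satisfying assignment by $t_1=1$, so that $tt^\top\in\mathcal L$. Take $K_1=0$ and
\begin{align*}
K_0=K=\sigma e_{d+1}\sum_it_ie_{\alpha_i}^\top+e_{2d+1}\Big(\sigma^2v(\Xi^0-tt^\top)+\sigma\sum_jt_je_{d+\beta_j}\Big)^{\!\top}.
\end{align*}
Then $\|K\|_F^2\le2\ell\sigma^2+\ell^2\sigma^4\le4\ell^2\sigma^2$, $\psi_1=0$ and $\varphi_2=-\psi_2\varphi_1$. So $G=0$, and the determinant \eqref{eq:det} is identically one.

b) We compute the coefficient of $z^{\alpha_i+\beta_j}$ in the bracket of \eqref{eq:G}. The terms $\psi_2\varphi_1\psi_1^r$ with $r\ge1$ do not contribute, since their exponents are at least $2(4\ell^2-1)+3>8\ell^2$. In $\psi_2\varphi_1$, a product involving a lowered exponent has an exponent that is not divisible by four. Exponents of the form $\alpha_i+\beta_j+\beta_{j'}$ exceed $8\ell^2$. The coefficient is therefore
\begin{align*}
f_ih_j-\sigma^2\Xi_{ij},
\end{align*}
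where $f_i$ is the coefficient of $z^{\alpha_i}$ in $\varphi_1$ and $h_j$ that of $z^{\beta_j}$ in $\psi_2$. It equals $e_n^\top A^{k-1}e_1$ for $k=d+\alpha_i+\beta_j$, which is odd and lies strictly between $d$ and $2d$.

Suppose that all these numbers have modulus at most $\sigma^2/20$. Then $\Xi+E$ has rank at most one for some $E$ with $|E_{ij}|\le1/20$. For $i\ge2$ and $\tau=\Xi_{ii}$, this gives $(1+E_{11})(\tau+E_{ii})=(\tau+E_{i1})(\tau+E_{1i})$, and hence
\begin{align*}
|\tau|\Big(|1-\tau|-\frac3{20}\Big)\le\frac1{20}+\frac2{400}=\frac{11}{200}.
\end{align*}
If both $|\tau|$ and $|1-\tau|$ were at least $1/3$, the left side would be at least $11/180$. So $|\Xi_{ii}-t_i|<1/3$ for some $t_i\in\{0,1\}$. Over each clause, the integer $\sum t_i$ differs from $\sum\Xi_{ii}=1$ by less than one. Thus the instance is satisfiable.

c) Take $K_0=K$ and $K_1=0$. By \eqref{eq:det},
\begin{align*}
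\sum_{k\ge1}\frac{\tr F^k}{k}z^k=-\log(1-\psi_1)-\log(1-G).
\end{align*}
The first series on the right contains only powers of $z^4$. Since $G=O(z^d)$, the second equals $G+O(z^{2d})$. Comparing coefficients proves the claim.
\end{proof}

From now on, we fix an integer $g\ge2$ and choose
\begin{align}\label{eq:par}
\sigma=\frac1{gn^2},\qquad\bar w=2\ell\sigma,\qquad\omega=\frac{40g}{\sigma^2}.
\end{align}
Then $2g\bar w\le1$ and $\|A_0-J\|\le\ell\sigma^2$. Every complex matrix $A$ with $\|A-A_0\|\le3g\bar w$ satisfies
\begin{align}\label{eq:small}
\|A-J\|\le\frac{7\ell}{n^2}\le\frac1{2d},\qquad\|(I-zA)^{-1}\|\le2d\quad\text{for }|z|\le1.
\end{align}
The second bound follows from $\|(I-zJ)^{-1}\|\le d$ and a Neumann series. In particular, $A$ is Schur stable.

The noise bound itself has no structure. The next step designs a trajectory that nevertheless confines the consistent systems to a small neighborhood of those in Lemma~\ref{lem:code}.

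\begin{proposition}\label{prop:data}
Let an instance and integers $\Gamma\ge g\ge2$ be given. In time polynomial in $\ell$ and $\log\Gamma$, one can compute a trajectory with $m=n$, $N=n+m$ and invertible $Z$, a matrix $C\in\mathbb Q^{n\times n}$, and bounds $\mu_1,\mu_2$ with the following properties.
\begin{enumerate}
\item All systems in $\Sigma(g\bar w)$ are Schur stable.
\item If the instance is satisfiable, then some system in $\Sigma(\bar w)$ has gain at most one for $D=0$, with a storage matrix satisfying \eqref{eq:box}.
\item If it is unsatisfiable, then every $(\tilde A,\tilde B)\in\Sigma(\Gamma\bar w)$ satisfies $\|C\tilde A^k\tilde B\|>g$ for some $k\ge0$.
\item $\sqrt\kappa=c\,\Gamma$, where the integer $c\ge2$ is independent of $\Gamma$ and bounded by a polynomial in $n$ and $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define
\begin{gather*}
\varepsilon=\frac1{8d\omega},\qquad\Lambda=\frac{8dg}{\varepsilon},\qquad\eta=\frac{\sigma^2}{4000\,n\Lambda^4},\qquad M=\frac\Gamma\eta,\\
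B_0=\diag(1,\varepsilon,\dots,\varepsilon),\qquad C_0=\omega\diag(\varepsilon,\dots,\varepsilon,1),\\
T_H=H+M(I-H),\qquad T_V=V+M(I-V).
\end{gather*}
Let $\xi_0=\xi_2=\dots=\xi_{2n}=0$ and $\xi_{2i-1}=T_Ve_i$ for $1\le i\le n$. The data are
\begin{align*}
x_k=T_H\xi_k,\qquad u_k=B_0^{-1}(\xi_{k+1}-A_0\xi_k),\qquad C=C_0T_H^{-1}.
\end{align*}
We set $\mu_1=(4dM)^{-2}$ and $\mu_2=\varepsilon^{-2}$. Then 4) holds with $c=4d/(\varepsilon\eta)$.

Every pair $(\tilde A,\tilde B)$ can be written uniquely as $\tilde A=T_HAT_H^{-1}$, $\tilde B=T_HB$ with
\begin{align*}
A=A_0+\Delta_0+\Delta_1A_0,\qquad B=(I+\Delta_1)B_0.
\end{align*}
In these terms, $C\tilde A^k\tilde B=C_0A^kB$ and $x_{k+1}-\tilde Ax_k-\tilde Bu_k=-T_H(\Delta_0\xi_k+\Delta_1\xi_{k+1})$. After a permutation of columns, we obtain
\begin{align}\label{eq:ball}
(\tilde A,\tilde B)\in\Sigma(r)\iff\big\|\begin{pmatrix}W_0&W_1\end{pmatrix}\big\|\le r,\qquad W_i=T_H\Delta_iT_V.
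\end{align}
In particular, $\Sigma(0)$ is a single point, so the square matrix $Z$ is invertible.

1) Since $T_H^{-1}$ and $T_V^{-1}$ are contractions, \eqref{eq:ball} gives $\|\Delta_i\|\le g\bar w$. As $\|A_0\|\le2$, we have $\|A-A_0\|\le3g\bar w$, and \eqref{eq:small} applies.

2) Take $\Delta_1=0$ and $\Delta_0=K$ from Lemma~\ref{lem:code}a). Then $W_0=K$, so the system lies in $\Sigma(\bar w)$. Because $e_n^\top(I-zA)^{-1}e_1=0$, the bound \eqref{eq:small} gives
\begin{align*}
\|C_0(I-zA)^{-1}B_0\|\le2\omega\varepsilon\cdot2d=\tfrac12,\qquad\big\|\tfrac1{4d}(I-zA)^{-1}B_0\big\|\le\tfrac12
\end{align*}
for $|z|=1$. Lemma~\ref{lem:std}a), applied to the two outputs stacked, yields $P\succeq0$ such that, for all $x$ and $u$,
\begin{align*}
(Ax+B_0u)^\top P(Ax+B_0u)-x^\top Px\le\|u\|^2-\|C_0x\|^2-(4d)^{-2}\|x\|^2.
\end{align*}
Setting $u=0$ gives $P\succeq(4d)^{-2}I$, and setting $x=0$ gives $P\preceq B_0^{-2}\preceq\varepsilon^{-2}I$. Thus $T_H^{-1}PT_H^{-1}$ is a storage matrix for $(\tilde A,\tilde B,C,0)$ that satisfies \eqref{eq:box}.

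3) Suppose that a system in $\Sigma(\Gamma\bar w)$ satisfies $\|C_0A^kB\|\le g$ for all $k\ge0$. Both $\|T_H^{-1}-H\|$ and $\|T_V^{-1}-V\|$ are at most $1/M$. Hence \eqref{eq:ball} gives
\begin{align*}
\Delta_i=K_i+E_i,\qquad K_i=HW_iV\in\mathcal K,\qquad\|E_i\|\le2\Gamma\bar w/M\le\eta.
\end{align*}

We first bound the powers of $A$ independently of $\Gamma$. From $\|C_0^{-1}\|=8d$ and $\|B_0^{-1}\|=1/\varepsilon$, we get $\|A^k(I+\Delta_1)\|\le\Lambda$ for all $k\ge0$. Since $K_1^2=0$, the inverse of $I+K_1$ is
\begin{align*}
I-K_1=2I-(I+\Delta_1)+E_1,
\end{align*}
which has norm at most $2\Lambda$. As $2\Lambda\eta\le1/2$, it follows that $\|(I+\Delta_1)^{-1}\|\le4\Lambda$. Therefore $\|A^k\|\le4\Lambda^2$ for all $k\ge0$.

Now let $\bar A=A_0+K_0+K_1A_0$, so that $\|\bar A-A\|\le3\eta$. Expanding $(A+(\bar A-A))^k$ and using $12n\Lambda^2\eta\le1$, we find for $k\le n$ that
\begin{align*}
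\|\bar A^k-A^k\|\le4\Lambda^2\big((1+12\Lambda^2\eta)^k-1\big)\le96\,n\Lambda^4\eta.
\end{align*}
Moreover, $Be_1=e_1+E_1e_1$ and $e_n^\top C_0=\omega e_n^\top$. Consequently, for all $k\le n$,
\begin{align*}
|e_n^\top\bar A^ke_1|\le\frac g\omega+4\Lambda^2\eta+96\,n\Lambda^4\eta\le\frac{\sigma^2}{40}+100\,n\Lambda^4\eta=\frac{\sigma^2}{20}.
\end{align*}
By Lemma~\ref{lem:code}b), the instance is satisfiable.
\end{proof}

The two main results of this section correspond to two choices of $g$.

\begin{theorem}\label{thm:main}
Fix an integer $\nu\ge1$ and let $\Gamma=2^{n^\nu}$. Consider data from one trajectory with $m=p=n$, $N=n+m$ and invertible $Z$, such that all systems in $\Sigma(\Gamma\bar w)$ are Schur stable. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[a)] For some $(A,B)\in\Sigma(\bar w)$, the system $(A,B,C,0)$ has gain at most one and $(A,B,C,I)$ is passive.
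\item[b)] For every $(A,B)\in\Sigma(\Gamma\bar w)$, the gain of $(A,B,C,0)$ exceeds $\Gamma$ and $(A,B,C,I)$ is not passive.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:data} with $g=\Gamma$, and note that $\log\Gamma$ is polynomial in $\ell$. Item 1) gives stability. A satisfiable instance leads to a) by item 2) and Lemma~\ref{lem:std}b). An unsatisfiable instance leads to b) by item 3) and Lemma~\ref{lem:std}c).
\end{proof}

\begin{theorem}\label{thm:tight}
Fix $0\le\vartheta<1/2$, and consider either gain at most one with $D=0$ or passivity with $D=I$. Given one trajectory with $m=p=n$, together with $C$, $\bar w$, $\mu_1$ and $\mu_2$, it is NP-hard to distinguish the following cases, even if $\kappa$ is bounded by a polynomial in $n$ that depends only on $\vartheta$.
\begin{itemize}
\item[a)] Some system in $\Sigma(\bar w)$ has a storage matrix satisfying \eqref{eq:box}.
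\item[b)] No system in $\Sigma(\kappa^\vartheta\bar w)$ is dissipative.
\end{itemize}
\end{theorem}
\begin{proof}
Choose an integer $\nu\ge1$ with $\nu/(2\nu+2)\ge\vartheta$, and apply Proposition~\ref{prop:data} with $g=2$ and $\Gamma=c^\nu$. Then $\kappa=c^{2\nu+2}$ and $\kappa^\vartheta\le\Gamma$. The claim follows from items 2) and 3) and Lemma~\ref{lem:std}b), c).
\end{proof}

For $\vartheta=1/2$, the test of Theorem~\ref{thm:lmi} is feasible in case a) and infeasible in case b). Its exponent is thus optimal.

\begin{remark}
By Theorem~\ref{thm:main}, deciding whether data falsify dissipativity is coNP-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, some falsifying data therefore have no short, efficiently checkable certificate of this fact, whatever multipliers or relaxations are used.
\end{remark}

\begin{remark}
In \cite{Koch20}, the storage matrix may be indefinite. Theorem~\ref{thm:main} also holds under this convention. Indeed, for both supply rates \eqref{eq:diss} implies $A^\top PA\preceq P$, which forces $P\succeq0$ when $A$ is Schur stable.
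\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if the noise is bounded in the Frobenius norm, sample by sample, or entry by entry. The noise constructed in case a) has Frobenius norm at most $\bar w$ and hence meets all three bounds. Conversely, each of the three norms is at least $\|W\|/(2n)$. It suffices to use Proposition~\ref{prop:data} with $2n\Gamma$ in place of both $g$ and $\Gamma$.
\end{remark}

\section{The nearest stable matrix and the nearest passive system}
In Proposition~\ref{prop:data}, the experiment selects the columns that the noise can alter. Since $HV=0$, a single change of coordinates can select the rows and the columns at once. This removes the data from the problem and leaves an unweighted ball around a given model. We identify a system with the matrix $\mathcal S=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$.

\begin{theorem}\label{thm:near}
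Fix an integer $\nu\ge1$ and let $\Gamma=2^{n^\nu}$.
\begin{enumerate}
\item Given $\hat F\in\mathbb Q^{n\times n}$ and $r>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[a)] $\hat F+\Delta$ is nilpotent for some real $\Delta$ with $\|\Delta\|_F\le r$.
\item[b)] For every complex $\Delta$ with $\|\Delta\|\le\Gamma r$, the matrix $\hat F+\Delta$ has an eigenvalue of modulus greater than two and an eigenvalue with positive real part.
\end{itemize}
\item Given a Schur stable system $\mathcal S$ of order $n$ with $m=p=1$ and $r>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[a)] $\mathcal S+\Delta$ is passive for some real $\Delta$ with $\|\Delta\|_F\le r$ that changes only $A$.
\item[b)] For every real $\Delta$ with $\|\Delta\|\le\Gamma r$, the system $\mathcal S+\Delta$ is Schur stable but not passive.
\end{itemize}
\end{enumerate}
\end{theorem}
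\begin{proof}
Use \eqref{eq:par} with $g=\Gamma$, and now set
\begin{align*}
\rho=\frac{\sigma^2}{120},\qquad M=\frac{8n}{\rho^2},\qquad T=M^{-1}H+MV+(I-H-V).
\end{align*}
Then $T$ is symmetric and fixes $e_1$ and $e_n$, and $TKT^{-1}=K/M^2$ for $K\in\mathcal K$. Furthermore, $\|T\|=\|T^{-1}\|=M$, $\|T^{-1}-MH\|\le1$ and $\|T-MV\|\le1$. Hence every complex $\Delta'$ with $\|\Delta'\|\le\Gamma\bar w/M^2$ satisfies
\begin{align}\label{eq:split}
T^{-1}\Delta'T=K+E,\qquad\|K\|,\|K+E\|\le\Gamma\bar w,\qquad\|E\|\le\frac{2\Gamma\bar w}M\le\frac1M,
\end{align}
where $K=M^2H\Delta'V\in\mathcal K$.

1) Let $\hat F=(2/\rho)TF_0T^{-1}$ and $r=(2/\rho)\bar w/M^2$. If the instance is satisfiable, Lemma~\ref{lem:code}a) gives case a) with $\Delta=(2/\rho)K/M^2$.

Let the instance be unsatisfiable and $\|\Delta\|\le\Gamma r$. Then $(\rho/2)(\hat F+\Delta)$ is similar to $F=F_0+K+E$, with $K,E$ as in \eqref{eq:split}. Since $\|J+e_1e_n^\top\|=1$, the bound \eqref{eq:small} shows that $F$ and $F_0+K$ have norm at most $1+1/(2d)$. As $(1+1/(2d))^{2d}<3$, telescoping gives
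\begin{align}\label{eq:trace}
|\tr F^k-\tr(F_0+K)^k|\le3kn/M\qquad\text{for }k\le2d.
\end{align}
By Lemma~\ref{lem:code}b) with $K_1=0$ and Lemma~\ref{lem:code}c), there is a $k>d=n/3$ with
\begin{align*}
|\tr F^k|>k\Big(\frac{\sigma^2}{20}-\frac{3n}M\Big)\ge\frac{k\sigma^2}{40}\ge n\rho.
\end{align*}
Thus $F$ has an eigenvalue of modulus greater than $\rho^{1/k}\ge\rho$, which is the first assertion of b).

Suppose that all eigenvalues $\lambda_i$ of $F$ have nonpositive real part. Then \eqref{eq:trace} and Lemma~\ref{lem:code}c) imply
\begin{align*}
\sum_i|\lambda_i|^2=2\sum_i(\operatorname{Re}\lambda_i)^2-\operatorname{Re}\sum_i\lambda_i^2
\le2|\tr F|^2+|\tr F^2|\le\frac{18n^2}{M^2}+\frac{6n}M\le\frac{7n}M<\rho^2.
\end{align*}
This contradicts the first assertion and proves the second.

2) Let $\mathcal S$ be the system $(TA_0T^{-1},e_1,\omega e_n^\top,1)$ and let $r=\bar w/M^2$. If the instance is satisfiable, add $K/M^2$ to the state matrix, with $K$ from Lemma~\ref{lem:code}a). The resulting system is Schur stable and its strictly proper part vanishes. It is passive by Lemma~\ref{lem:std}a), b).

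Let the instance be unsatisfiable and $\|\Delta\|\le\Gamma r$. After undoing the change of coordinates, $\mathcal S+\Delta$ becomes a system $(A,B,C,D)$ with $A=A_0+K+E$ as in \eqref{eq:split} and
\begin{align*}
\|B-e_1\|,\ \|C-\omega e_n^\top\|,\ |D-1|\le1/M.
\end{align*}
By \eqref{eq:small}, $A$ is Schur stable, and $A$ and $A_0+K$ have norm at most $1+1/(2d)$. For the index $k$ of Lemma~\ref{lem:code}b), it follows that
\begin{align*}
|CA^{k-1}B|>\frac{\omega\sigma^2}{20}-\frac{6+3\omega+3\omega k}M\ge2\Gamma-1\ge3\ge2D.
\end{align*}
By Lemma~\ref{lem:std}c), the system is not passive.
\end{proof}

A nilpotent matrix is Schur stable and is a limit of Hurwitz stable matrices. Since $\nu$ is arbitrary, the distances to the Schur stable, the Hurwitz stable and the nilpotent matrices are all NP-hard to approximate within a factor $2^{n^\nu}$. This holds for real and complex perturbations and for the spectral and Frobenius norms. The same is true of the real distance to discrete-time passivity.

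\begin{remark}
Large numbers are needed only for large factors. The proof works for every integer $\Gamma\ge2$. If $\Gamma$ is polynomial in $n$, then the entries of $\hat F$ and $\mathcal S$ are polynomially bounded, and $r$ is a ratio of polynomially bounded integers. Rounding the entries to multiples of $r/(n+1)$ changes each distance by at most $r$. Approximating these distances within any fixed polynomial factor is therefore strongly NP-hard.
\end{remark}

\begin{remark}
If the data may come from $n+1$ separate one-step experiments, one can arrange $Z=I$, and $\Sigma(r)$ becomes an unweighted ball. By part 2), falsifying passivity is then hard even for one input, one output and perfectly conditioned $Z$.
\end{remark}

\begin{remark}
The matrices $F_0+K$ with real $K\in\mathcal K$ are the closed loops of a two-input plant under static output feedback. Hardness results based on assigning the characteristic polynomial of such a loop go back to \cite{Fu04}. Since Lemma~\ref{lem:code} needs no bound on $K$, it also shows, after scaling by $2/\rho$, that discrete-time static output-feedback stabilization is NP-hard. We claim no priority for this by-product.
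\end{remark}

\section{Example}
A scalar example, which can be solved by hand, shows that the factor in Theorem~\ref{thm:lmi} is attained. Let $y_k=x_k$, $(u_0,u_1)=(1,0)$ and $(x_0,x_1,x_2)=(0,1,\tfrac12)$. Then $\Sigma(\bar w)$ is the disc of radius $\bar w$ around $(A,B)=(\tfrac12,1)$, a system with gain two. We ask whether the data rule out a gain of at most one.

The dissipation inequality reads
\begin{align*}
P(Ax+Bu)^2\le(P-1)x^2+u^2.
\end{align*}
It implies $P\ge1$ and, by choosing $x,u\in\{\pm1\}$, also $|A|+|B|\le1$. The point of this region nearest to $(\tfrac12,1)$ is $(\tfrac14,\tfrac34)$, which is dissipative with $P=\tfrac43$. The data thus falsify the gain bound exactly for $\bar w<1/\sqrt8\approx0.354$.

Now apply Theorem~\ref{thm:lmi} with $\mu_1=1$ and $\mu_2=2$, for which the factor is $3/\sqrt8$. By its second item, the problem is infeasible for $\bar w<1/3$. At $\bar w=1/3$, it has the solution $P=\tfrac43$, $Y=\begin{pmatrix}\tfrac13&1\end{pmatrix}$. The two thresholds differ by exactly the stated factor.

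\section{Conclusion and Outlook}
Noise separates verification from falsification. The existence of one storage matrix for all consistent systems can be checked by an LMI, whereas the existence of a storage matrix for at least one of them is NP-hard to decide, even for stable systems and up to exponential factors in the noise level. The same obstruction makes the distances to stability and to passivity hard to approximate. Under prescribed bounds on the storage matrix, an LMI falsifies dissipativity with a conservatism whose exponent is optimal unless $\mathrm P=\mathrm{NP}$.

These are worst-case results for growing system order, and they do not preclude good performance of local methods on typical data. We leave open the complexity for one trajectory with a single input under the bound $\|W\|\le\bar w$, and the best achievable factor when $\kappa$ is a fixed constant.

\end{document}
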